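# Sketching for Nonconvex Regularized Least Squares with the Optimal Trade-off between Sketch Size and Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Li showed that a sketched SCAD or MCP problem can estimate an $s$-sparse vector in $\mathbb R^d$ from $n$ observations, using a sketch whose size is proportional to $n$. We determine how small the sketch can be. Let $L=\log(ed/s)$. With one Gaussian sketch of $m\gtrsim sL$ rows and $N$ passes over the data, an annealed version of their iteration has squared error at most
$$C\sigma^2\frac{sL}{n}+\sigma^2\Big(C\,\frac{s+sL/N}{m}\Big)^N .$$
The model selection cost $sL$ is thus shared among the passes, whereas earlier bounds pay it in every pass. The bound holds in polynomial time for SCAD and MCP under the design assumption of Yang and Li. With a different nonconvex regularizer it holds for the prediction error on every design, up to a $\log\log n$ term added to $s$. Under mild restrictions on $N$, we prove a matching lower bound for all oblivious sketches and all algorithms that make adaptive exact gradient queries.

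## I. Introduction

A least squares problem with many rows can be made much smaller by multiplying the data by a random matrix. We consider this device for the regularized problem
$$\min_{\beta\in\mathbb R^d}\ \mathcal L(\beta)+h_\lambda(\beta),\qquad \mathcal L(\beta)=\tfrac12\|y-X\beta\|^2, \tag{1}$$
where $X\in\mathbb R^{n\times d}$ and $y=X\bar\beta+w$. As in [1], the entries of $\sqrt n\,w$ are independent, centered and sub-Gaussian with known variance proxy $\sigma^2$. If $\bar\beta$ is $s$-sparse, the minimax squared error from the full data has order $\sigma^2sL/n$, where $L=\log(ed/s)$ [2].

The SRO method of Yang and Li [1] replaces $X$ by a sketch $PX$ with $m$ rows in the quadratic term of (1). Their main statistical result, Theorem V.5, concerns the SCAD [3] and MCP [4] penalties. After their choice of constants is substituted, it bounds the squared error by a multiple of
$$\sigma^2\frac{s\log d}{n}+\|\bar\beta\|^2\frac{s^3\log d}{m}. \tag{2}$$
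For $\|\bar\beta\|\asymp\sigma$, this matches the minimax rate only if $m$ is proportional to $n$, even for bounded $s$. Their iterative guarantee for the Lasso, Theorem V.1, needs $m\gtrsim\operatorname{rank}(X)$.

The closest other result is the Iterative Hessian Sketch [5]. For an $\ell^1$-constrained problem with a sparse solution, under a restricted eigenvalue condition, each fresh sketch multiplies the squared error by $O(s\log d/m)$. The related distributed Lasso method of [6] has factor $O(s^2\log d/m)$ with $m$ local samples. The lower bounds in [5] and [7] apply to methods that see only $(PX,Py)$. They do not cover SRO, which also uses exact gradients.

### A. Contributions and Main Results

Write
$$K_N=s+\frac{sL}{N}.$$

First, we prove a general bound for any design and any finite union of subspaces (Theorem III.1). It involves no eigenvalue condition and no measure of nonconvexity. The logarithm of the number of subspaces is paid once over the whole run.

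Second, for SCAD and MCP we replace (2) by
$$C\sigma^2\frac{sL}{n}+\sigma^2\Big(\frac{CK_N}{m}\Big)^N, \tag{3}$$
using one sketch and polynomial time (Theorem IV.1). The factor per pass is smaller than that of [5] by order $\min\{N,L\}$.

Third, we show that (3) is optimal up to the constant $C$, even on well-conditioned designs (Theorem IV.3). Consequently, among sketches with $m\gtrsim sL$, the size needed for the minimax rate has order
$$\max\Big\{sL,\ \Big(s+\frac{sL}{N}\Big)\Big(\frac n{sL}\Big)^{1/N}\Big\}. \tag{4}$$
This is $n$ for one pass and $\sqrt{nsL}$ for two.

Several ingredients come from earlier work.

- The iteration is that of [1], [5].
- With concave penalties only weak coordinates pay a logarithmic factor; see [8].
- The random regularizer in Section III is the perturb-and-minimize form [9] of exponential weighting of models [10].
- The analysis of the inner solver adapts [11].
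- The lower bound uses geometrically scaled codewords as in [12], and truncates likelihood ratios to the event that earlier queries were uninformative, as in [13].

The new steps are the amortization over passes with a reused sketch, and a change of measure that accommodates exact gradients.

### B. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_X=\|Xv\|$. We put $\nu^2=\sigma^2/n$ and assume $n\ge3$, $1\le s\le d$ and $0<\delta\le1/2$. The positive constants $C,c$ may change from line to line. They never depend on $n,d,s,m,N,\sigma,\delta$ or $\bar\beta$.

## II. The Annealed SRO Algorithm

**Definition II.1.** An *$N$-pass method with sketch size $m$* draws $P\in\mathbb R^{m\times n}$ independently of the data. Its first pass returns $PX$, $Py$ and $X^\top y$. Each of the other $N-1$ passes returns $\nabla\mathcal L$ at an adaptively chosen point. The method knows $P$, and its computation and randomization are unrestricted.

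In our algorithm $P$ has independent $\mathcal N(0,1/m)$ entries. The sketched losses are
$$\ell_1(\beta)=\tfrac12\|PX\beta-Py\|^2,\qquad \ell_t(\beta)=\tfrac12\|PX(\beta-\beta^{t-1})\|^2+\langle\nabla\mathcal L(\beta^{t-1}),\beta\rangle\quad(t\ge2).$$

**Algorithm 1 (Annealed SRO).** Set $\hat e_0=\sigma$. For $t=1,\dots,N$:

1. Put $\hat\tau_t=\hat e_{t-1}^2/m+\nu^2$ and choose the weight $\lambda_t$ from $\hat\tau_t$.
2. Obtain $\beta^t$ from the problem $\min_\beta\ \ell_t(\beta)+h_{\lambda_t}(\beta)$.
3. If $t<N$, query $\nabla\mathcal L(\beta^t)$ and compute from it an estimate $\hat e_t$ of $\|\beta^t-\bar\beta\|_X$.

The next two sections specify these steps. In both, $C_1$ is a sufficiently large constant.

## III. General Error Bound

Let $\mathcal T$ be a finite family of subspaces of $\mathbb R^d$, each of dimension at most $s$, and suppose $\bar\beta$ lies in one of them. For each $T\in\mathcal T$, let $g_T$ be the logarithm of an independent standard exponential variable, drawn once. Define
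$$h_\lambda(\beta)=\lambda\min\{g_T:\ \beta\in T\},\qquad \min\emptyset=+\infty .$$
Let $\lambda_t$ be the least number $C_116^i\nu^2$, with $i\ge0$ an integer, that is at least $C_1\hat\tau_t$. In step 2, let $(T_t,\beta^t)$ minimize $\ell_t(\beta)+\lambda_tg_T$ over $T\in\mathcal T$ and $\beta\in T$. In step 3, let
$$\hat e_t=\max\{\langle\nabla\mathcal L(\beta^t),v\rangle:\ T\in\mathcal T,\ v\in T_t+T,\ \|PXv\|\le1\}.$$

**Theorem III.1.** Let $s_\delta=s+\log((\log n)/\delta)$ and $H=s_\delta+\log|\mathcal T|$. There is an absolute constant $C$ such that, for every $X$, every $N\ge1$ and $CH\le m\le n$, with probability at least $1-\delta$,
$$\|\beta^N-\bar\beta\|_X^2\le C\sigma^2\frac Hn+\sigma^2\Big(C\,\frac{s_\delta+N^{-1}\log|\mathcal T|}{m}\Big)^N .$$

**Remark III.2.** The general bound of [1] compares critical points of the original and sketched problems, and charges a degree of nonconvexity in each step. Here the target is $\bar\beta$, and the regularizer is not even continuous. The charge in step $t$ is an increment of the monotone function
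$$\lambda\mapsto\min_\beta\ \lambda^{-1}\big(\|\beta-\bar\beta\|_X^2+h_\lambda(\beta)\big),$$
so the charges telescope.

## IV. Sketching for Sparse Signal Estimation

Now let $\bar\beta$ be $s$-sparse. The coordinate subspaces satisfy $\log|\mathcal T|\le sL$, so Theorem III.1 bounds the prediction error on every design. Its minimization is combinatorial. Under a design assumption, the same rate is attainable efficiently.

### A. Sparse Nonconvex Learning

Let $h_\lambda(\beta)=\sum_j\lambda^2p(|\beta_j|/\lambda)$, where $p$ is SCAD or MCP with unit weight and shape parameter $\gamma$. We use only these properties: $p$ is concave and nondecreasing on $[0,\infty)$, $p(0)=0$, $p'(0+)=1$, $p$ is constant on $[\gamma,\infty)$, and $p'$ is $\zeta$-Lipschitz.

**Assumption 1.** There are known constants $\rho_+\ge\rho_->\zeta$ such that, with $\kappa=\rho_+/(\rho_--\zeta)$ and $k=\lceil64\kappa^2s\rceil$,
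$$\rho_-\|v\|^2\le\|Xv\|^2\le\rho_+\|v\|^2\quad\text{for all $2k$-sparse }v .$$

Assumption 3 of [1] implies these inequalities. Their Assumption 4, on the sketched matrix, is not needed.

Take $\lambda_t^2=C_1L\hat\tau_t$. Let $\hat e_t$ be the norm of the $k+s$ entries of $\nabla\mathcal L(\beta^t)$ of largest magnitude. In step 2, write $\ell_t+h_{\lambda_t}=\phi+\lambda_t\|\cdot\|_1$, put $\mu=2\rho_+$, and iterate from $x_0=0$:
$$x_{i+1}=\operatorname{top}_k\Big(\operatorname{soft}_{\lambda_t/\mu}\big(x_i-\nabla\phi(x_i)/\mu\big)\Big). \tag{5}$$
Here $\operatorname{soft}$ is soft thresholding and $\operatorname{top}_k$ keeps the $k$ entries of largest magnitude. Run any number $I\ge1+8\kappa\log(1+\rho_+\|\bar\beta\|^2/\nu^2)$ of steps. Obtain $\beta^t$ from $x_I$ by zeroing all entries of magnitude below $\lambda_t$.

**Theorem IV.1.** Suppose Assumption 1 holds and $C(sL+\log(1/\delta))\le m\le n$. For every $N\geq 1$, with probability at least $1-\delta$,
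$$\|\beta^N-\bar\beta\|^2\le C\sigma^2\frac{sL+\log(1/\delta)}n+\sigma^2\Big(C\,\frac{K_N+\log(1/\delta)}m\Big)^N .$$
The constant $C$ depends only on $\rho_\pm$ and $p$.

**Remark IV.2.** Yang and Li do not use $Py$. To match their setting, start from $\beta^0=0$, define $\ell_1$ by the formula for $t\ge2$, and let $\hat e_0=R$ for a known $R\ge\|\bar\beta\|_X$. The same proof gives the bound with $R^2$ in place of $\sigma^2$ in the second term. Already for $N=1$, this replaces $s^3\log d$ in (2) by $sL$.

### B. A Matching Lower Bound

Fix $A\ge2$. Let $\mathcal X_A$ consist of the designs with $\frac12\|v\|^2\le\|Xv\|^2\le\|v\|^2$ for all $As$-sparse $v$. For $\zeta\le1/4$ and large enough $A$, these designs satisfy Assumption 1, and also Assumption 3 of [1].

**Theorem IV.3.** There are $C,c>0$, depending only on $A$, with the following property. Let $w\sim\mathcal N(0,\nu^2I_n)$, and suppose
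$$CsL\le m\le n,\qquad N\le cs,\qquad (N-1)\log n\le cK_N. \tag{6}$$
For every $N$-pass method with sketch size $m$, there are $X\in\mathcal X_A$ and an $s$-sparse $\bar\beta$ with $\|\bar\beta\|\le2\sigma$ such that, with probability at least $1/2$, its output satisfies
$$\|\hat\beta-\bar\beta\|_X^2\ge c\,\sigma^2\frac{sL}n+\sigma^2\Big(\frac{cK_N}m\Big)^N .$$
The same statement holds for $\|\hat\beta-\bar\beta\|^2$.

**Remark IV.4.** For constant $\delta$, equating the two terms in Theorems IV.1 and IV.3 gives (4) throughout the range (6). One may also fix $m\asymp sL$ and solve for $N$. If $L\asymp\log(n/s)\asymp\log n$ and $s\ge\log^2n$, then $\Theta(\log n/\log\log n)$ passes are necessary and sufficient. The contraction factor of [5] gives $O(\log n)$. We make no optimality claim outside (6).

## V. Time Complexity

For SCAD and MCP, forming the dense sketch costs $O(mnd)$, each gradient costs $O(nd)$, and each step of (5) costs $O(md)$. The total is $O(mnd+Nnd+NImd)$, and $O(md)$ numbers are stored between passes. Our optimality statements concern sketch size and passes, not arithmetic cost.

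## VI. Conclusion

With a nonconvex regularizer and a weight that follows the observed error, iterative sketching pays for model selection only once. The resulting factor per pass, $(s+sL/N)/m$, cannot be improved in order by any oblivious sketch or any choice of gradient queries in the range (6).

## Appendix: Proofs

### A. Preliminaries

Let $E=P^\top P-I$. For a subspace $V\subseteq\mathbb R^n$, let $\Pi_V$ be the projection onto $V$, and let $\varepsilon(V)$ be the supremum of $|\langle a,Ez\rangle|$ over unit vectors $a,z\in V$. We use the following standard bounds [14]. If $V$ is fixed, $\dim V\le q$, $u>0$ and $x=(q+u)/m$, then
$$\Pr\big[\varepsilon(V)>C(\sqrt x+x)\big]\le2e^{-u},\qquad \Pr\big[\|\Pi_Vw\|^2>C(q+u)\nu^2\big]\le e^{-u}. \tag{7}$$
The first bound may be applied conditionally on $w$. By the second, $\|w\|\le e_0:=C\sigma$ outside an event of probability $e^{-n}\le\delta/10$. We include this inequality in the good events below.

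Put $a_0=w$. For $t\ge1$, put
$$a_t=X(\beta^t-\bar\beta),\qquad e_t=\|a_t\|,\qquad \tau_t=e_{t-1}^2/m+\nu^2 .$$
Expanding the squares shows that, for all $t\ge1$ and $z=X(\beta-\bar\beta)$,
$$\ell_t(\beta)-\ell_t(\bar\beta)=\tfrac12\|Pz\|^2-\langle Ea_{t-1}+w,\,z\rangle. \tag{8}$$
For Remark IV.2, use $a_0=-X\bar\beta$ and $e_0=R$ instead.

**Lemma A.1 (Amortization).** Let $B_0,B\ge0$, $0<\theta\le1/2$ and $m\ge2(B_0+B)/\theta$. Let $f_t\ge0$, $f_0=0$ and $0\le b_t\le B$. Assume:

(a) For each $t\le N$ with $\max_{i\le t}\tau_i\le2\tau_1$,
$$e_t^2/\tau_t+f_t\le B_0+b_t+f_{t-1}/2. \tag{9}$$

(b) If $\tau_t\le2\theta\tau_{t-1}$ for all $2\le t\le N$, then $\sum_{t\le N}b_t\le B$.

Then
$$e_N^2\le\max\Big\{4(B_0+B)\nu^2,\ e_0^2\Big(\frac{2(B_0+B/N)}m\Big)^N\Big\}.$$

*Proof.* By induction on $t$, inequality (9) holds and its left side is at most $2(B_0+B)$. Indeed, this gives $e_t^2/m\le\theta\tau_t$ and hence $\tau_{t+1}\le\tau_t/2+\nu^2\le2\tau_1$, so the induction continues.

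If $\tau_t\le2\nu^2$ for some $t\le N$, then $\tau_N\le2\nu^2$ and the first bound follows.

Otherwise $\tau_t<2e_{t-1}^2/m$ for every $t\le N$. Then $\tau_t\le2\theta\tau_{t-1}$ for $t\ge2$. Summing (9) and using (b) gives $\sum_te_t^2/\tau_t\le NB_0+B$. Therefore
$$\sum_{t\le N}e_t^2/e_{t-1}^2\le2(NB_0+B)/m.$$
The arithmetic–geometric mean inequality gives the second bound. ∎

In the next two proofs, constants that appear before $C_1$ is fixed do not depend on $C_1$.

### B. Proof of Theorem III.1

Fix $S\in\mathcal T$ containing $\bar\beta$, and define
$$D_T=\min_{\beta\in T}\|\beta-\bar\beta\|_X^2,\qquad G(\lambda)=\min_T\Big(\frac{D_T}\lambda+g_T\Big),\qquad \omega_\lambda(T)=\frac{D_T}\lambda+g_T-G(\lambda)\ge0 .$$
The function $G$ is nonincreasing and lies between $\min_Tg_T$ and $g_S$. By a union bound, with probability at least $1-\delta/10$,
$$\sup G-\inf G\le\max_Tg_T-\min_Tg_T\le CH. \tag{10}$$

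**Step 1: few models are nearly optimal.** We claim that for each fixed $\lambda$,
$$\mathbb E\sum_Te^{-2\omega_\lambda(T)}\le2. \tag{11}$$
The variables $Y_T=\exp(g_T+D_T/\lambda)$ are independent exponentials, and $e^{-\omega_\lambda(T)}=Y_{\min}/Y_T$. Rescale them by a common factor so that their rates $r_T$ sum to one. Given the minimizing index and $Y_{\min}=x$, every other $Y_T$ has density at most $r_T$ on $[x,\infty)$. The conditional expectation of the sum is therefore at most $1+\int_x^\infty x^2y^{-2}\,dy=1+x$. Since $\mathbb EY_{\min}=1$, (11) follows.

**Step 2: the good event.** Let $\Gamma=\{C_116^i\nu^2:0\le i\le C\log n\}$. By (11) and Markov's inequality, with probability at least $1-\delta/10$,
$$\sum_{\lambda\in\Gamma}\sum_Te^{-2\omega_\lambda(T)}\le20|\Gamma|/\delta.$$

Let $V_{T,T'}=\operatorname{span}(w)+X(S+T+T')$, which has dimension at most $3s+1$. By (7) and a union bound, with probability at least $1-\delta/5$, all pairs satisfy
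$$\varepsilon(V_{T,T'})\le\tfrac12,\qquad \|\Pi_{X(S+T+T')}w\|^2\le\eta^2:=CH\nu^2. \tag{12}$$
Next condition on $(g,w)$ and apply (7) with $u=2\omega_\lambda(T)+2\omega_{\lambda'}(T')+C\log(|\Gamma|/\delta)$. The failure probabilities sum to at most $\delta/10$. Thus, for all $T,T'$ and all $\lambda,\lambda'\in\Gamma$,
$$\varepsilon(V_{T,T'})^2\le C\big(s_\delta+\omega_\lambda(T)+\omega_{\lambda'}(T')\big)/m. \tag{13}$$
When $x>1$ in (7), this follows from (12) instead. We work on the intersection of these events. By (12), all optima in the algorithm exist there.

**Step 3: the weight follows the error.** We have $\nabla\mathcal L(\beta^t)=X^\top(a_t-w)$. By (12), using the direction $\beta^t-\bar\beta$ for the lower bound,
$$\sqrt{2/3}\,(e_t-\eta)\le\hat e_t\le\sqrt2\,(e_t+\eta).$$
Since $\eta^2/m\le\nu^2$ and $\hat e_0\asymp e_0$, it follows that
$$cC_1\tau_t\le\lambda_t\le CC_1\tau_t. \tag{14}$$
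In particular, $\lambda_t$ and $16\lambda_t$ belong to $\Gamma$ whenever $\tau_t\le2\tau_1$.

**Step 4: one iteration.** Let $t$ be as in Lemma A.1(a). Write $\lambda=\lambda_t$, $\omega_t=\omega_{16\lambda_t}(T_t)$ and $\omega_0=0$. Let $T^\circ$ attain $G(\lambda)$, let $\beta^\circ\in T^\circ$ attain $D_{T^\circ}$, and put $z^\circ=X(\beta^\circ-\bar\beta)$.

Apply (13) to $(T_{t-1},T_t)$ and $(T_{t-1},T^\circ)$, noting that $\omega_\lambda(T^\circ)=0$. When $t=1$, use $T^\circ$ in place of $T_{t-1}$. For $z\in\{a_t,z^\circ\}$ we obtain
$$|\langle Ea_{t-1}+w,z\rangle|\le\chi\|z\|,\qquad \chi^2=C(s_\delta+\omega_{t-1}+\omega_t)\tau_t+CH\nu^2 .$$
The optimality of $(T_t,\beta^t)$, together with (8) and (12), gives
$$\tfrac14e_t^2+\lambda g_{T_t}\le\tfrac34D_{T^\circ}+\lambda g_{T^\circ}+\chi e_t+\chi\sqrt{D_{T^\circ}} .$$
By Young's inequality, $e_t^2/8+\lambda g_{T_t}\le\lambda G(\lambda)+3\chi^2$. Now use $D_{T_t}\le e_t^2$, and fix $C_1$ large in (14). This gives
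$$\frac{e_t^2}{16\lambda}+\omega_t\le G(\lambda)-G(16\lambda)+\frac{s_\delta+\omega_{t-1}+\omega_t}4+\frac{H\nu^2}{\tau_t}.$$
Multiply by a constant $C_2\ge\max_t16\lambda_t/\tau_t$. We obtain (9) with
$$f_t=\tfrac34C_2\omega_t,\qquad B_0=C_2s_\delta,\qquad b_t=C_2\big(G(\lambda_t)-G(16\lambda_t)+H\nu^2/\tau_t\big).$$

**Step 5: summation.** By (10), $0\le b_t\le CH$. By (14), there is a constant $\theta\le1/4$ such that $\tau_t\le2\theta\tau_{t-1}$ forces $\lambda_t<\lambda_{t-1}$. If this holds for all $t$, the intervals $[\lambda_t,16\lambda_t)$ are disjoint. The increments of $G$ then sum to at most $CH$, and $\sum_t\nu^2/\tau_t\le2$. Lemma A.1 applies with $B=CH$ and proves the theorem. ∎

### C. Proof of Theorem IV.1

Let $S\supseteq\operatorname{supp}\bar\beta$ have size $s$, and put $s'=s+\log(1/\delta)$. For $J\subseteq S^c$, let $V_J$ be the span of the columns of $X$ indexed by $S\cup J$. There are at most $(ed/j)^j\le e^{jL+s}$ sets $J$ of size $j$. Apply (7) with $u=2|J|L+s+\log(C/\delta)$. With probability at least $1-\delta$, we have $\|a_0\|\le e_0$ and, for all $|J|\le2k$,
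$$\varepsilon(V_J+\operatorname{span}(w))^2\le C(s'+|J|L)/m,\qquad \|\Pi_{V_J}w\|^2\le C(s'+|J|L)\nu^2. \tag{15}$$
By the condition on $m$, all these distortions are at most $1/(2\kappa)$.

Let $\eta^2=C(sL+\log(1/\delta))\nu^2$. Testing the gradient against $(k+s)$-sparse unit vectors, and against the direction $\beta^t-\bar\beta$, gives
$$\sqrt{\rho_-}\,(e_t-\eta)\le\hat e_t\le\sqrt{\rho_+}\,(e_t+\eta).$$
Since $\eta^2/m\le\nu^2$,
$$cC_1L\tau_t\le\lambda_t^2\le CC_1L\tau_t. \tag{16}$$

**Step 1: the inner solver.** Fix $t$, and write $\lambda=\lambda_t$ and $F=\ell_t+h_\lambda$. We show that
$$F(x_I)\le F(\bar\beta)+\nu^2. \tag{17}$$
The function $h_\lambda-\lambda\|\cdot\|_1$ is concave with $\zeta$-Lipschitz gradient. So, between $k$-sparse points, $\phi$ is $\mu$-smooth and $\alpha$-strongly convex, where $\alpha=(\rho_--\zeta)/2=\mu/(4\kappa)$. Let
$$Q(x)=\phi(x_i)+\langle\nabla\phi(x_i),x-x_i\rangle+\tfrac\mu2\|x-x_i\|^2+\lambda\|x\|_1 .$$
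Its minimizer $z$ is the soft-thresholded vector in (5). We have $Q(x)\ge Q(z)+\frac\mu2\|x-z\|^2$, with equality when $x$ is obtained by zeroing entries of $z$. Hence $x_{i+1}$ minimizes $Q$ over $k$-sparse vectors, and $F(x_{i+1})\le Q(x_{i+1})\le F(x_i)$.

Lemma 1 of [11] states that, for $s$-sparse $v$,
$$\langle v-\operatorname{top}_kz,\ z-\operatorname{top}_kz\rangle\le\tfrac12\sqrt{s/k}\,\|v-\operatorname{top}_kz\|^2 .$$
Since $\sqrt{s/k}\le\alpha/(2\mu)$, this gives $Q(\bar\beta)-Q(x_{i+1})\ge\frac12(\mu-\alpha/2)\|\bar\beta-x_{i+1}\|^2$. Strong convexity gives $Q(\bar\beta)\le F(\bar\beta)+\frac12(\mu-\alpha)\|\bar\beta-x_i\|^2$. Therefore
$$F(x_{i+1})-F(\bar\beta)\le\tfrac12(\mu-\alpha)\|\bar\beta-x_i\|^2-\tfrac12(\mu-\alpha/2)\|\bar\beta-x_{i+1}\|^2 .$$
If $F(x_I)>F(\bar\beta)$, the left side is positive for all $i<I$. The squared distance to $\bar\beta$ then contracts by a factor $1-1/(8\kappa)$ in each step. Thus $F(x_I)-F(\bar\beta)\le\rho_+e^{-(I-1)/(8\kappa)}\|\bar\beta\|^2\le\nu^2$, which proves (17).

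**Step 2: the cross term.** Put $x=x_I$, $\Delta=x-\bar\beta$ and $\xi=X^\top(Ea_{t-1}+w)$. Let $n_t=|\operatorname{supp}\beta^t\setminus S|$, $n_0=0$ and $r=s'/L+n_{t-1}$.

Apply (15) to $J\cup(\operatorname{supp}\beta^{t-1}\setminus S)$, or to $J$ alone if $t=1$. With (16), every $J\subseteq S^c$ with $|J|\le k$ satisfies
$$\|\xi_{S\cup J}\|^2\le\epsilon^2\lambda^2(r+|J|),\qquad \epsilon^2=C/C_1 .$$
Take $J=\{j\in\operatorname{supp}x\setminus S:|\xi_j|>2\epsilon\lambda\}$. Then $4|J|\le r+|J|$, so $\|\xi_{S\cup J}\|^2\le2\epsilon^2\lambda^2r$. Since $u\le C(p(u)+u^2)$ for $u\ge0$,
$$\langle\xi,\Delta\rangle\le\epsilon\lambda\sqrt{2r}\,\|\Delta\|+2\epsilon\lambda\|x_{S^c}\|_1\le C\epsilon\big(\lambda^2r+\|\Delta\|^2+h_\lambda(x_{S^c})\big). \tag{18}$$

**Step 3: the penalty on $S$.** Choose a constant $D>\max\{2,\gamma\}$ with $p(\gamma)\le\rho_-(D-\gamma)^2/16$. Define
$$b(\lambda)=\sum_{j:\ |\bar\beta_j|\le D\lambda}|\bar\beta_j|/\lambda .$$
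Consider the contribution of a coordinate $j\in S$ to $h_\lambda(\bar\beta)-h_\lambda(x_S)$.

- If $|\bar\beta_j|\le D\lambda$, it is at most $\lambda|\bar\beta_j|$.
- If $|\bar\beta_j|>D\lambda$, it vanishes unless $|x_j|<\gamma\lambda$. In that case it is at most $\lambda^2p(\gamma)\le\rho_-\Delta_j^2/16$.

Combining this with (8) and (17),
$$\tfrac{\rho_-}4\|\Delta\|^2+h_\lambda(x_{S^c})\le\lambda^2b(\lambda)+\tfrac{\rho_-}{16}\|\Delta\|^2+\langle\xi,\Delta\rangle+\nu^2 .$$
For small $\epsilon$, (18) now gives
$$\|\Delta\|^2+h_\lambda(x_{S^c})\le C\big(\lambda^2b(\lambda)+\epsilon\lambda^2r+\nu^2\big). \tag{19}$$

**Step 4: thresholding and summation.** Entries that survive thresholding have magnitude at least $\lambda$, so $n_tp(1)\lambda^2\le h_\lambda(x_{S^c})$. A zeroed coordinate has error $\bar\beta_j^2$. This is at most $4\Delta_j^2$ if $|\bar\beta_j|>2\lambda$, and at most $2\lambda|\bar\beta_j|$ otherwise. Hence $e_t^2\le\rho_+(4\|\Delta\|^2+2\lambda^2b(\lambda))$. By (19),
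$$e_t^2/\lambda^2+n_t\le Cb(\lambda)+C\epsilon(s'/L+n_{t-1})+C\nu^2/\lambda^2 .$$
Fix $C_1$ so large that $C\epsilon\le1/2$. Multiply by $C_2L$, where $C_2$ is a constant with $\lambda_t^2\le C_2L\tau_t$ for all $t$. We obtain (9) with $f_t=C_2Ln_t$, $B_0=Cs'$ and $b_t=CLb(\lambda_t)$.

We always have $b(\lambda)\le Ds$. For a small constant $\theta$, (16) shows that $\tau_t\le2\theta\tau_{t-1}$ forces $\lambda_t\le\lambda_{t-1}/2$. If this holds for all $t$, each coordinate of $S$ contributes at most $2D$ to $\sum_tb(\lambda_t)$, by comparison with a geometric series. So Lemma A.1 applies with $B=CsL$. Finally, $\|\beta^N-\bar\beta\|^2\le e_N^2/\rho_-$. ∎

### D. Proof of Theorem IV.3

For $X\in\mathcal X_A$ we have $\|\operatorname{top}_s\hat\beta-\bar\beta\|_X\le2\|\hat\beta-\bar\beta\|$, so it suffices to treat the prediction error. It also suffices to prove the two terms separately. Write $K=K_N$. By (6), $s$, $K$ and $m$ exceed any prescribed constant.

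We use three standard facts.

- The singular values of a standard Gaussian $q'\times q$ matrix, $q'\ge q$, lie in $\sqrt{q'}\pm(\sqrt q+u)$ with probability at least $1-2e^{-cu^2}$ [14].
- Since $m\ge CsL$, there is a matrix $W\in\mathbb R^{m\times d}$ with $0.6\|v\|^2\le\|Wv\|^2\le0.9\|v\|^2$ for all $As$-sparse $v$. This follows from the first fact by a union bound.
- For $1\le q\le d/8$, there is a $\frac12$-separated set of $q$-sparse unit vectors of size at least $e^{cq\log(d/q)}$ [15, Lemma 4.10]. The unit sphere of $\mathbb R^s$ has a $\frac12$-separated subset of size at least $e^{cs}$.

For the first term, let $X$ be $W$ padded with zero rows. Scale the packing with $q=\lfloor s/8\rfloor$ by $a=c\nu\sqrt{sL}$. Its points are $a/3$-separated in $\|\cdot\|_X$, and the pairwise Kullback–Leibler divergences are at most $2a^2/\nu^2$. Fano's inequality gives the claim.

If $m\ge cn$, the first term dominates the second. So assume that $m/n$ is below a small constant.

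**Step 1: the instance.** Let $m'=C_3m$ for a large constant integer $C_3$, and take
$$X=UZW,\qquad Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix}.$$
Here $U\in\mathbb R^{n\times(m+m')}$ is a uniformly random orthonormal frame. The matrices $Z_1\in\mathbb R^{m\times m}$ and $Z_2\in\mathbb R^{m'\times m}$ have independent $\mathcal N(0,1/m')$ entries. Put $\Omega=Z_2^\top Z_2$ and $\Lambda=Z_1^\top Z_1+\Omega$.

If $L\le N$, let $\mathcal P$ be the spherical packing on the first $s$ coordinates. Otherwise let it be the sparse packing with $q=\lfloor s/(8N)\rfloor$. In both cases $\log|\mathcal P|\ge c_1K$ for an absolute $c_1>0$.

Let $\theta_0$ be the first coordinate vector, and let $\theta_1,\dots,\theta_N$ be independent and uniform on $\mathcal P$. For a small constant $\epsilon$, set
$$\rho^2=\epsilon K/m,\qquad \alpha_t=\sigma\rho^t,\qquad \bar\beta=\sum_{t=0}^N\alpha_t\theta_t,\qquad u_t=W\theta_t,\qquad x=W\bar\beta .$$
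Since $K\le m$, we may take $\rho$ below any fixed constant, in particular $\rho\le1/60$. The vector $\bar\beta$ is $s$-sparse and has norm at most $2\sigma$.

For $t\ge1$, the possible values of $u_t$ lie in the unit ball and are more than $1/3$ apart. Let $F$ be a fixed subspace of dimension at most $2N$. Its unit ball has a $\frac1{12}$-net of size at most $25^{2N}$, and each net point is within $1/6$ of at most one value of $u_t$. Therefore
$$\Pr[\operatorname{dist}(u_t,F)\le1/12]\le25^{2N}e^{-c_1K}. \tag{20}$$

**Step 2: reduction to products with $\Lambda$.** Condition on $P$, whose rows may be assumed orthonormal, and reveal $U$ to the method. Using a singular value decomposition and the rotation invariance of $Z$, we may assume $PU=[\Sigma\ \ 0]$ with $\Sigma$ diagonal.

Represent the original frame as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. The singular value bounds show that, with probability at least $0.98$,
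$$\|\Sigma\|^2\le Cm/n\le1/2,\qquad \|Z_1\|^2\le0.05.$$
Write $U^\top w=(w_1,w_2)$ and also reveal $Z_1$ and $w_1$. Condition on revealed values that satisfy these two bounds.

With $b=\Lambda x+Z_2^\top w_2$, the observations are
$$PX=\Sigma Z_1W,\qquad Py=\Sigma(Z_1x+w_1)+w',\qquad \nabla\mathcal L(\beta)=W^\top(\Lambda W\beta-b-Z_1^\top w_1),$$
where $w'\sim\mathcal N(0,\nu^2(I-\Sigma^2))$ is independent of the rest.

Let $o\sim\mathcal N(x,\varsigma^2I_m)$, with $\varsigma^2=c\sigma^2/m$, be independent of $(\Lambda,b)$ given $x$. For a small enough constant in $\varsigma^2$, the matrix $\nu^2(I-\Sigma^2)-\varsigma^2\Sigma Z_1Z_1^\top\Sigma$ is positive semidefinite. So $Py$ can be simulated from $o$ by adding independent Gaussian noise to $\Sigma(Z_1o+w_1)$.

After conditioning on all auxiliary randomness, the method becomes a deterministic procedure. It sees $(b,o)$ and makes $N-1$ queries $v_i\mapsto\Lambda v_i$. By Gram–Schmidt, we may assume that it produces orthonormal vectors $v_1,\dots,v_N$ whose span contains $W\hat\beta$. Each $v_i$ is a measurable function of $b$, $o$ and the first $i-1$ answers. Extend these functions so that the procedure runs on every symmetric matrix.

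Let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_i$, with $\Pi_0=I$. Put $r=b-\Lambda x$. The matrix $\Omega$ is Wishart, and $r\sim\mathcal N(0,\nu^2\Omega)$ given $\Omega$. So for fixed $x$, the triple $(\Lambda,b,o)$ has a law $\mathbb P_x$ with density
$$\pi_x(\Lambda,b,o)\propto(\det\Omega)^{(m'-m-2)/2}\exp\Big(-\frac{m'}2\operatorname{tr}\Omega-\frac{r^\top\Omega^{-1}r}{2\nu^2}-\frac{\|o-x\|^2}{2\varsigma^2}\Big) \tag{21}$$
on $\Omega\succ0$. The normalizing constant does not depend on $x$.

Define the events
$$\mathcal G=\{0.9I\preceq\Omega\preceq\Lambda\preceq1.1I,\ \|r\|^2\le2m\nu^2\},$$
$$\mathcal A_t=\{\operatorname{dist}(u_t,\operatorname{span}(v_1,\dots,v_t,u_0,\dots,u_{t-1}))\le1/12\}.$$
For large $C_3$, the event $\mathcal G$ has probability at least $0.98$, and it implies $X\in\mathcal X_A$. Outside $\mathcal A_t$,
$$\|\Pi_tx\|\ge\alpha_t/12-2\rho\alpha_t\ge\alpha_t/20. \tag{22}$$
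For $t=0$, (22) always holds. We will show that the event $\mathcal E_t=(\mathcal G\cap\mathcal A_t)\setminus\bigcup_{1\le i<t}\mathcal A_i$ satisfies
$$\Pr[\mathcal E_t]\le e^{-c_1K/4}\qquad(1\le t\le N). \tag{23}$$

**Step 3: two neighboring instances.** Fix $t$ and all the $u_i$. Put $\eta=\alpha_tu_t$ and $x^\pm=x\pm\eta$. Note that $x^-$ does not involve $u_t$.

For $i\le t$ and $z$ in the range of $\Pi_{i-1}$, define
$$S_i^\pm(z)=zq^\top+qz^\top-\langle z,\Pi_{i-1}x^\pm\rangle qq^\top,\qquad q=q_i^\pm=\frac{\Pi_{i-1}x^\pm}{\|\Pi_{i-1}x^\pm\|^2},$$
with $q=0$ if the denominator vanishes. This matrix is symmetric, has rank at most two, and annihilates $v_1,\dots,v_{i-1}$. If $q\ne0$, then $S_i^\pm(z)x^\pm=z$.

On $\mathcal E_t$, by (22), the segment from $\Pi_{i-1}x^-$ to $\Pi_{i-1}x^+$ stays at distance at least $\alpha_{i-1}/30$ from zero. Both $q$ and $S_i(z)$ are smooth and homogeneous of degree $-1$ in this projected vector. Hence
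$$\|S_i^\pm(z)\|_*\le\frac{C\|z\|}{\alpha_{i-1}},\qquad \|S_i^+(z)-S_i^-(z)\|_*\le\frac{C\|z\|\alpha_t}{\alpha_{i-1}^2}. \tag{24}$$
Likewise, the numbers $\gamma^\pm=\langle q_t^\pm,\eta\rangle$ satisfy $|\gamma^\pm|\le C\rho$ and $|\gamma^+-\gamma^-|\le C\rho^2$.

For $i<t$, round $\langle v_i,\Lambda\eta\rangle$ toward zero to a multiple $\psi_i$ of $\nu$. On $\mathcal G$, the vector $\psi$ belongs to a fixed set of size at most $(C\sqrt n)^{N-1}$. Let $\mathcal E_{t,\psi}$ be the part of $\mathcal E_t$ on which it takes a given value. On this event define
$$D^\pm=\sum_{i<t}S_i^\pm(\psi_iv_i)+S_t^\pm(\Pi_{t-1}\Lambda\eta),\qquad \Lambda^\pm=\Lambda\mp D^\pm .$$
All arguments of the $S_i^\pm$ have norm at most $1.1\alpha_t$. Summing the geometric series in (24) gives
$$\|D^\pm\|_*\le C\rho,\qquad \|D^+-D^-\|_*\le C\rho^2. \tag{25}$$
Also $D^\pm x^\pm=\Lambda\eta-\Delta$, where the rounding error $\Delta$ is the same for both signs and $\|\Delta\|^2\le N\nu^2$. Thus $b-\Lambda^\pm x^\pm=r\mp\Delta$.

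Take the logarithm of (21) at $(\Lambda^+,x^+)$ and at $(\Lambda^-,x^-)$, add the two values, and subtract twice the value at $(\Lambda,x)$. We bound the terms by Taylor's formula.

- By (25) and $\Omega\succeq0.9I$, the determinant and trace terms contribute $O(m\rho^2)$.
- The residual term is $m$ times a function of $(\Omega,\ r/(\nu\sqrt m))$ whose first two derivatives are bounded near $\mathcal G$, in the operator and Euclidean norms. The first-order terms in $\Delta$ cancel, so it contributes $O(m\rho^2+N)$.
- The last term contributes $\|\eta\|^2/\varsigma^2=O(m\rho^2)$ in absolute value.

Therefore, on $\mathcal E_{t,\psi}$,
$$\pi_x(\Lambda,b,o)^2\le e^{C(m\rho^2+N)}\,\pi_{x^+}(\Lambda^+,b,o)\,\pi_{x^-}(\Lambda^-,b,o). \tag{26}$$

**Step 4: the change of variables.** Fix $b,o,\psi$ and a sign. Define maps on symmetric matrices by
$$\Psi_i(\Lambda)=\Lambda\mp S_i^\pm(\psi_iv_i)\quad(i<t),\qquad \Psi_t(\Lambda)=\Lambda\mp S_t^\pm(\Pi_{t-1}\Lambda\eta).$$
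In each map, the queries are obtained by running the procedure on the argument of that map. Since $\Psi_i$ preserves the first $i-1$ answers, it preserves $v_1,\dots,v_i$. It follows that $\Lambda^\pm=\Psi_1\circ\cdots\circ\Psi_t(\Lambda)$.

Call the set of matrices with given first $i-1$ answers a fiber. It is an affine space parallel to $\{Y=Y^\top:Y=\Pi_{i-1}Y\Pi_{i-1}\}$. By $i-1$ applications of Fubini's theorem, Lebesgue measure on symmetric matrices is an integral of the Lebesgue measures on these fibers. For $i<t$, the map $\Psi_i$ translates each fiber within itself. It is therefore a measure-preserving bijection.

The map $\Psi_t$ sends each of its fibers to itself affinely, with linear part $Y\mapsto Y\mp S_t^\pm(Y\eta)$. By Sylvester's identity, its determinant equals that of $z\mapsto z\mp S_t^\pm(z)\eta$ on the range of $\Pi_{t-1}$. We have
$$S_t^\pm(z)\eta=\gamma^\pm z+\langle z,\ \eta-\gamma^\pm x^\pm\rangle\,q_t^\pm .$$
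The rank-one part is nilpotent, because $\langle q_t^\pm,\eta-\gamma^\pm x^\pm\rangle=0$. So the determinant is $J^\pm=(1\mp\gamma^\pm)^{m-t+1}$. On $\mathcal E_t$ these numbers are positive, and $J^+J^-\ge e^{-Cm\rho^2}$.

Thus $(\Lambda,b,o)\mapsto(\Lambda^\pm,b,o)$ is injective on $\mathcal E_{t,\psi}$ with Jacobian $J^\pm$. Denote its image by $\mathcal I^\pm$. By (26) and the Cauchy–Schwarz inequality,
$$\mathbb P_x(\mathcal E_{t,\psi})\le e^{C(m\rho^2+N)}\sqrt{\mathbb P_{x^+}(\mathcal I^+)\,\mathbb P_{x^-}(\mathcal I^-)}\le e^{C(m\rho^2+N)}\sqrt{\mathbb P_{x^-}(\mathcal I^-)}. \tag{27}$$

**Step 5: recovering the queries without $u_t$.** For the minus sign, the bijection $\Phi=\Psi_1\circ\cdots\circ\Psi_{t-1}$ depends only on $b,o,\psi$ and $x^-$. Given $(\Lambda',b,o)$, run the procedure on $\Phi^{-1}(\Lambda')$. Let $F_\psi(\Lambda',b,o)$ be the span of its first $t$ vectors together with $u_0,\dots,u_{t-1}$.

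If $\Lambda'=\Lambda^-$, then $\Phi^{-1}(\Lambda')=\Psi_t(\Lambda)$, which yields the original vectors $v_1,\dots,v_t$. Hence
$$\mathcal I^-\subseteq\{\operatorname{dist}(u_t,F_\psi)\le1/12\}.$$
Neither the function $F_\psi$ nor the law $\mathbb P_{x^-}$ depends on $u_t$. Average (27) over $u_t$, apply Jensen's inequality and (20), and sum over $\psi$. This gives
$$\Pr[\mathcal E_t]\le(C\sqrt n)^{N-1}\,e^{C(\epsilon K+N)}\,25^N\,e^{-c_1K/2}.$$
The constants here do not depend on $\epsilon$. Choosing $\epsilon$ small, and then $c$ in (6) small, proves (23).

Since $N\le K$ and $K$ is large, the probabilities in (23) sum to at most $0.01$. So with overall probability at least $0.9$, the event $\mathcal G$ holds and no $\mathcal A_t$ occurs. Then $X\in\mathcal X_A$ and, by (22),
$$\|\hat\beta-\bar\beta\|_X^2\ge0.9\,\|\Pi_Nx\|^2\ge\frac{0.9}{400}\,\sigma^2\Big(\frac{\epsilon K}m\Big)^N .$$
The pair $(X,\bar\beta)$ was drawn independently of $P$, the noise and the method's randomness. Hence some fixed pair with $X\in\mathcal X_A$ satisfies this bound with probability at least $1/2$. ∎
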